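# A Simpler Clock for Fixed Parameter Inductive Inference

Claude

*Autonomous unpublished manuscript*

#### Abstract

We are given $k$ bit strings, each with a required output bit and a time limit written in unary. We ask whether some Turing machine with at most $s$ states meets all the requirements, where machines have a read-only input tape and one work tape over a fixed alphabet. Wehar showed that this problem is in P for every fixed $k$. We give a simpler, self-contained proof. The difficulty is to build a machine with $O(\log t/\log\log t)$ states that runs for exactly $t$ steps. Wehar's machine decodes a number from its transition table, prints it, counts it down, and corrects the remaining error with a second timer. Ours is a binary counter that pauses between increments, and the lengths of the pauses are the digits of the time to be made up.

## 1 Introduction

**Definition 1.1.** Let $w$ be a bit string, $b$ a bit, and $t$ a positive integer. A machine *matches* the triple $(w,b,t)$ if, on input $w$, it halts within $t$ steps with output $b$. An instance of IIP consists of an integer $s$ and finitely many triples $(w_i,b_i,t_i)$, with each $t_i$ in unary. The question is whether some Turing machine with at most $s$ states matches all of them. The restriction to at most $k$ triples is called $k$-IIP.

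Our machines are deterministic and have a read-only input tape and one work tape. The input head starts on the first symbol of the input, which is followed by blanks. The work tape is two-way infinite and initially blank. Its alphabet is fixed in advance and has at least two symbols. In one step each head moves by at most one cell. A machine gives its output by entering one of two halting states, and it may start in one. A machine with $m\ge 2$ states thus has a description of $O(m\log m)$ bits. Logarithms are to base 2.

The corresponding problem for finite automata, without time limits, is NP-hard by a theorem of Gold [5]. The timed problem goes back to Blum [3], and Wehar [6] proved that $k$-IIP $\in$ P for every fixed $k$. His plan, which we keep, is to show that if any machine matches the triples, then a very small one does, so that exhaustive search is fast. The small machine is a decision tree that tests a few input positions. It travels between them using *clocks*, which are machines that run for a prescribed number of steps. Prescribed runtimes are also the subject of Aaronson's Lazy Beaver function [1].

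The hard part is the clock. Wehar's clock stores a number in the targets of its transitions and prints it with a decoding routine. This way of printing goes back to Chaitin [4]; see also Ben-Amram and Petersen [2] and Yedidia and Aaronson [7], who call it introspective encoding. The printed number is then counted down. The resulting runtime is only approximately right, so a second clock of a different design supplies the missing steps.

We also store digits in transition targets, but we never decode them. If a transition is taken $N$ times, then a pause of $d$ steps after it adds exactly $Nd$ to the runtime. So it is enough to find a small machine in which the numbers of uses of certain transitions form a geometric progression with a large ratio. These numbers then serve as place values. A binary counter that measures its carries with two coprime moduli, in the manner of the Chinese remainder theorem, is such a machine. This construction is our contribution. It removes the decoding routine, the countdown and the second clock.

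We begin with the counter. Next we add the pauses. Last, we join clocks into a decision tree and prove that $k$-IIP $\in$ P.

## 2 Basic Counter

Let $a$ be an odd positive integer, let $B=2^a$, and let $1\le \ell<B$. The counter ignores its input and uses two work symbols, the blank $0$ and $1$. Its states are $R_0,\dots,R_{a-1}$, $L_0,\dots,L_{B-1}$, an erasing state $E$, and a halting state $H$. Subscripts of $R$ are read modulo $a$, and subscripts of $L$ modulo $B$.

| State | Reading 1 | Reading 0 |
|---|---|---|
| $R_i$ ($0\le i<a$) | write 1, right, $R_{i+1}$ | write 1, left, $L_{-i}$ |
| $L_j$ | write 0, left, $L_{j+1}$ | write 0, right, $R_0$ (but $E$ if $j\equiv a\ell \bmod B$) |
| $E$ | write 0, stay, $H$ | write 0, right, $E$ |

2.a. Transition table of the counter.

**Proposition 2.1.** *Started in $R_0$ on a blank tape, the counter halts after $T\le 5B^\ell$ steps and leaves the tape blank. The states $L_0,L_a,\dots,L_{a\ell}$ are distinct. For $0\le q<\ell$, the transition from $L_{aq}$ to $R_0$ is taken exactly $(B-1)B^{\ell-1-q}$ times.*

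*Proof.* The states are distinct because $a$ is odd, $B$ is a power of two, and $\ell<B$.

Let the head start at cell 0, and read cells $0,1,2,\dots$ as a binary number with the lowest bit first. Suppose that the counter is in state $R_0$ at cell 0 and these cells begin with $1^r0$. The head passes the $r$ ones, changes the zero to a one, and erases the $r$ ones on its way back. It then steps from the blank cell $-1$ to cell 0. This *round* adds 1 to the number and takes $2r+2$ steps. The head turns around in state $R_{r\bmod a}$, so it reaches cell $-1$ in state
$$L_{r-(r\bmod a)}=L_{aq},\qquad q=\lfloor r/a\rfloor .$$
Call $q$ the *level* of the round.

Round $x$ changes the number from $x-1$ to $x$. Hence $2^r$ is the largest power of 2 dividing $x$, and $B^q$ is the largest power of $B$ dividing $x$. The rounds $x<B^\ell$ therefore have levels below $\ell$, and exactly $B^{\ell-q}-B^{\ell-q-1}$ of them have level $q$. Round $B^\ell$ has level $\ell$, so it is the first to lead to $E$. The tape then holds a single 1, in cell $a\ell$, which $E$ erases in $a\ell+1$ steps.

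Each round creates one 1 and erases $r$ of them, and one 1 survives the last round. So the values of $r$ add up to $B^\ell-1$, and
$$T=2(B^\ell-1)+2B^\ell+a\ell+1\le 5B^\ell. \qquad\blacksquare$$

## 3 Pauses for Exact Runtime

**Theorem 3.1.** *Let $a$ be an odd positive integer, let $B=2^a$, and let $t$ be an integer with $0\le t\le B^B$. There is a machine with at most $13B$ states that ignores its input and, started on a blank work tape, halts after exactly $t$ steps with the work tape blank.*

*Proof.* If $t<5B$, use a chain of $t+1$ states. Otherwise choose $\ell\ge1$ with $5B^\ell\le t<5B^{\ell+1}$. Then $\ell<B$, and the counter of Proposition 2.1 has runtime $T\le t$.

Divide $t-T$ by $B-1$ with remainder $e$. Write the quotient with $\ell$ digits in base $B$, allowing the leading digit $d_0$ to be oversized:
$$t-T=e+\sum_{q=0}^{\ell-1}d_q\,(B-1)B^{\ell-1-q}. \tag{1}$$
Here $e,d_1,\dots,d_{\ell-1}<B$, and $d_0<5B^2/(B-1)\le 10B$.

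Add states $W_1,\dots,W_{10B}$, and put $W_0=R_0$. For $d\ge1$, the state $W_d$ goes to $W_{d-1}$ without changing the tape or moving the head. Entering $W_d$ in place of $R_0$ thus causes a pause of $d$ steps. Start the machine in $W_e$, and for each $0\le q<\ell$ redirect the transition from $L_{aq}$ to $R_0$ so that it enters $W_{d_q}$.

By Proposition 2.1, the total length of the pauses is the right side of (1). So the runtime is exactly $t$, and the tape still ends blank. The number of states is $a+B+2+10B\le 13B$. $\blacksquare$

For example, take $B=8$ and $t=1000$. Then $\ell=2$ and $T=261$, and (1) reads $739=4+13\cdot56+1\cdot7$. The clock pauses for 4 steps at the start, for 13 steps after each of its 56 rounds of level 0, and for 1 step after each of its 7 rounds of level 1.

## 4 From Clocks to Triples

**Theorem 4.1.** *For every fixed $k\ge1$, $k$-IIP $\in$ P.*

*Proof.* Take an instance of length $n\ge2$, which we may assume has at least one triple. Let $a$ be the least odd positive integer for which $B=2^a$ satisfies $B^B\ge n$. Then
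$$B\log B=aB\le 12\log n. \tag{2}$$
This is clear for $a=1$. For $a\ge 3$, minimality gives $(a-2)B/4<\log n$, and $a\le3(a-2)$.

**Claim 4.1.** *If some machine matches all the triples, then one with at most $13kB$ states does.*

*Proof.* Pad the words with blanks and number their positions from 1. Let $S$ be a nonempty set of the triples whose words agree in the first $p$ positions. We recursively define a routine $M(S,p)$. It is entered after exactly $p$ steps, with the input head at position $p+1$ and the work tape blank. Our machine is $M(S,0)$ with $S$ the set of all the triples.

If all the bits $b_i$ in $S$ are equal, then $M(S,p)$ is the halting state with that output.

Otherwise the words of $S$ are not all equal, since some machine matches $S$. Let $p'$ be the first position where two of them differ, so that $p<p'\le n$. The routine runs its own clock from Theorem 3.1 for $p'-p-1$ steps, moving the input head right at every step. We turn the halting state of this clock into a *test*. The test reads the symbol $\sigma$ at position $p'$, moves the input head right, and enters $M(S_\sigma,p')$. Here $S_\sigma$ consists of the triples of $S$ whose words have $\sigma$ at position $p'$. If $S_\sigma$ is empty, the test rejects.

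Every test splits a set of triples into at least two nonempty parts. So there are at most $k-1$ clocks, and at most $13B(k-1)+2\le13kB$ states in all.

On input $w_i$ the machine follows the sets containing the $i$th triple, so it outputs $b_i$. It remains to check the time limit. If the machine makes no test, it halts at once. Otherwise it halts after exactly $p'$ steps, where $p'$ is the last position tested. The set split by that test contains a triple with $b_j\ne b_i$ whose word $w_j$ agrees with $w_i$ before position $p'$. Any machine that halts on $w_i$ in fewer than $p'$ steps reads only positions before $p'$, and so gives the same output on $w_j$. Since some machine matches both triples, $t_i\ge p'$. This proves the claim. $\square$

To decide the instance, list all machines with at most $\min(s,13kB)$ states and run each on every $w_i$ for at most $t_i\le n$ steps. Accept if one of them matches all the triples. This is correct by the claim. By (2), each listed machine has a description of
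$$O(kB\log(kB))=O(k\log(2k)\log n)$$
bits. For fixed $k$ the list therefore has polynomial length, and the algorithm runs in polynomial time. $\blacksquare$

## 5 Conclusion

The simpler proof gives the same bounds as the original. The algorithm takes time $\mathrm{poly}(n)\cdot2^{O(kB\log(kB))}$ with $B=O(\log n/\log\log n)$, as in [6]. If we guess the description instead of searching for it, we also recover Wehar's nondeterministic bound. For each fixed $k$, the problem is solved with $O(\log n)$ guessed bits, in polynomial time whose degree does not depend on $k$.

Two common changes to the work tape affect only the constant 13:

1. Suppose the tape is one-way infinite. A clock uses only one cell to the left of its starting cell, and it does not finish to the left of that starting cell. So it suffices to spend the first step of each clock with $t\ge1$ moving right.
2. Suppose the work head must move at every step. Divide by $2(B-1)$ in place of $B-1$. The pauses after rounds then have even lengths $2d_q<10B$ and can be spent in left-right pairs of moves. The initial pause gets its own chain of states. This chain, the chain for $t<5B$, the last step of $E$ and the tests all move right on a blank or just-erased tape.

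Finally, the bound in Claim 4.1 has the right order in $n$, even for two triples. A machine matching $(0^t,0,t)$ and $(0^{t-1}1,1,t)$, where $t\le N$, halts on $0^N$ after exactly $t$ steps. The values $t=1,\dots,N$ therefore need $N$ different machines, and one of these has $\Omega(\log N/\log\log N)$ states.
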